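# Cost-Sensitive Online Classification Bounds Without Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Zhao and Hoi bounded the weighted sum of *sensitivity* and *specificity*, and the weighted *misclassification cost*, of two cost-sensitive online gradient descent algorithms. Their proof passes through a regret bound for a surrogate loss. We give a direct three-step proof that covers both algorithms and both measures, with the same constants. It is the classical Perceptron argument with one extra term, which appears on both sides and cancels. The original proof requires the learning rate to satisfy an equation, whereas ours requires only an inequality. It follows that one explicit learning rate gives the bounds for all comparators at once. We also show that the learning rate cannot be left unrestricted.

**Index Terms**—Cost-sensitive classification; online learning; Perceptron; mistake bounds

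## 1 Introduction

When one class is rare or expensive to miss, an online classifier should be judged by a weighted count of its mistakes. Wang, Zhao and Hoi [11] proposed two algorithms for this setting, CSOGD-I and CSOGD-II. Their main result compares the weighted mistakes of these algorithms with the hinge loss of any linear classifier. It is stated once for the weighted sum of sensitivity and specificity [11, Theorem 1] and once for the misclassification cost [11, Theorem 2].

The result concerns mistakes, but its proof concerns the learner's surrogate loss. The proof first bounds that loss by a regret analysis, and then bounds the mistakes by the loss. The regret bound takes the required form only at one learning rate, which depends on the comparator and on the number of updates that the algorithm will make.

In this paper we remove the intermediate stage. Our contributions are as follows: (i) we prove both theorems from the definitions, using only the expansion of one square and the Cauchy–Schwarz inequality; (ii) the same proof covers every learning rate satisfying the corresponding inequality, and hence gives a fixed rate that works for all comparators; (iii) for equal class weights, we show that the resulting range of fixed rates is exact.

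Section 2 discusses earlier work, and Section 3 defines the problem and the algorithms. Section 4 contains the proof. Section 5, which the proof does not use, shows that a condition on the learning rate is necessary. Section 6 concludes.

## 2 Related Work and Background

Two lines of research are relevant: (i) cost-sensitive online classification, which supplies the theorems, and (ii) mistake bounds in online learning, which supply the method.

### 2.1 Cost-sensitive Classification

The proof in [11] adapts Zinkevich's analysis of online gradient descent [13]. It tracks the squared distance from the learner to the comparator, bounds the regret of each round by convexity, telescopes, and balances two terms by the choice of learning rate. It then passes from surrogate loss to mistakes. The telescoping can also be written as an exact identity, as in [10, Lemma 2], but this leaves the route through regret unchanged. That route is the simplest earlier proof we know of. The later second-order algorithms of [12] are also analyzed through regret.

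### 2.2 Online Learning

Novikoff [8] analyzed the Perceptron by bounding the norm of the sum of its updates from above, and the inner product of that sum with a comparator from below. For non-separable data there are corresponding hinge-loss bounds [2]. The short proof of Mohri and Rostamizadeh [7] is the model for ours.

These arguments assume that updates occur only on mistakes, whereas CSOGD also updates on some correct predictions. The extra term that this adds to the norm estimate is standard for Perceptrons with margins [4], [5]. Counting the correct updates separately, and subtracting them in the mistake bound, is also a known idea. It appears in the analysis of AROW [1] and in the mirror descent analysis of aggressive updates by Orabona, Crammer and Cesa-Bianchi [9, Section 6.1], which is the closest work on this point. See also [6].

We claim none of these ingredients. Our observation is that the learning rate of [11] is exactly large enough for the two contributions of the correct updates to cancel.

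## 3 Cost-Sensitive Online Classification

We recall the setting of [11], writing its two algorithms in a single form.

### 3.1 Problem Formulation

Throughout, $(\mathbf{x}_1,y_1),\ldots,(\mathbf{x}_T,y_T)$ is a sequence with $\mathbf{x}_t\in\mathbb{R}^n$, $\|\mathbf{x}_t\|\le 1$ and $y_t\in\{-1,+1\}$. In round $t$ the learner predicts $\mathrm{sign}(\mathbf{w}_t\cdot\mathbf{x}_t)$, with any fixed convention for $\mathrm{sign}(0)$. Let $\mathcal{M}$ be the set of rounds with a wrong prediction.

There are $T_p$ positive and $T_n$ negative examples, of which $M_p$ and $M_n$, respectively, are misclassified. The two measures are

$$sum=\eta_p\frac{T_p-M_p}{T_p}+\eta_n\frac{T_n-M_n}{T_n},\qquad cost=c_pM_p+c_nM_n,$$

with positive weights satisfying $\eta_p+\eta_n=c_p+c_n=1$. The first measure presupposes $T_p,T_n>0$.

### 3.2 Algorithms

Fix a bias $\rho>0$ and a learning rate $\lambda>0$. Put $\rho_t=\rho$ if $y_t=+1$ and $\rho_t=1$ otherwise, and define

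$$\mathbf{z}_t=\begin{cases}y_t\mathbf{x}_t&\text{for CSOGD-I},\\ \rho_ty_t\mathbf{x}_t&\text{for CSOGD-II}.\end{cases}$$

The loss of either algorithm is then

$$\ell_t(\mathbf{w})=\max(0,\rho_t-\mathbf{w}\cdot\mathbf{z}_t).\tag{1}$$

Both algorithms start from $\mathbf{w}_1=0$ and set

$$\mathbf{w}_{t+1}=\begin{cases}\mathbf{w}_t+\lambda\mathbf{z}_t&\text{if }\mathbf{w}_t\cdot\mathbf{z}_t<\rho_t,\\ \mathbf{w}_t&\text{otherwise.}\end{cases}\tag{2}$$

## 4 Theoretical Analysis of Cost-Sensitive Measure Bounds

Let $\mathcal{S}=\{t:\mathbf{w}_t\cdot\mathbf{z}_t<\rho_t\}$ be the set of update rounds, of which $S_p$ have a positive label and $S_n$ a negative one. A mistake has $\mathbf{w}_t\cdot\mathbf{z}_t\le0$, so $\mathcal{M}\subseteq\mathcal{S}$. Write

$$Q=\begin{cases}S_p+S_n&\text{for CSOGD-I},\\ \rho^2S_p+S_n&\text{for CSOGD-II},\end{cases}$$

so that $\sum_{t\in\mathcal{S}}\|\mathbf{z}_t\|^2\le Q$. The following lemma contains the whole argument.

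**Lemma 1.** *For either algorithm and any $\mathbf{w}\in\mathbb{R}^n$ with $\|\mathbf{w}\|\le\lambda\sqrt{Q}$,*

$$\rho M_p+M_n\le\sum_{t=1}^T\ell_t(\mathbf{w})+\|\mathbf{w}\|\sqrt{Q}.\tag{3}$$

**Proof.** Put $\mathbf{v}=\sum_{t\in\mathcal{S}}\mathbf{z}_t$, $\;U=\sum_{t\in\mathcal{S}\setminus\mathcal{M}}\rho_t$ and $B=\|\mathbf{w}\|\sqrt{Q}$.

By (2), the terms of $\mathbf{v}$ that precede $\mathbf{z}_t$ add up to $\mathbf{w}_t/\lambda$. Also, $\mathbf{w}_t\cdot\mathbf{z}_t$ is at most $0$ on $\mathcal{M}$ and at most $\rho_t$ on $\mathcal{S}\setminus\mathcal{M}$. Hence

$$\|\mathbf{v}\|^2=\sum_{t\in\mathcal{S}}\Big(\|\mathbf{z}_t\|^2+\frac{2}{\lambda}\,\mathbf{w}_t\cdot\mathbf{z}_t\Big)\le Q+\frac{2U}{\lambda}.\tag{4}$$

The hypothesis gives $\|\mathbf{w}\|^2/\lambda\le B$, so by Cauchy–Schwarz,

$$(\mathbf{w}\cdot\mathbf{v})^2\le B^2+2BU\le(B+U)^2.\tag{5}$$

By (1), $\rho_t\le\ell_t(\mathbf{w})+\mathbf{w}\cdot\mathbf{z}_t$ and $\ell_t(\mathbf{w})\ge0$. Summing over $\mathcal{S}$ gives

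$$\rho M_p+M_n+U\le\sum_{t=1}^T\ell_t(\mathbf{w})+\mathbf{w}\cdot\mathbf{v}\le\sum_{t=1}^T\ell_t(\mathbf{w})+B+U.\tag{6}$$

Cancel $U$. □

**Remark.** Like the earlier proof, this one expands a squared norm. It does without the learner's surrogate loss, the distance to the comparator, the per-round regret inequality and the conversion from loss to mistakes. When $U=0$, it is just the Perceptron proof of [7]. The only addition needed for the other updates is the inequality $B^2+2BU\le(B+U)^2$.

Theorems 1 and 2 of [11] do not mention $\lambda$ in their statements. Their proofs take it from [11, Lemma 1], which sets $\lambda=\|\mathbf{w}\|/\sqrt{Q}$. This is the equality case of our hypothesis, so the next two theorems contain those of [11]. (For $\mathbf{w}=0$ that formula gives $\lambda=0$, but then (3) holds for any predictions, since $\ell_t(0)=\rho_t$.)

**Theorem 1.** *Let $\rho=\frac{\eta_pT_n}{\eta_nT_p}$. For any $\mathbf{w}\in\mathbb{R}^n$ and any learning rate with $\lambda\sqrt{Q}\ge\|\mathbf{w}\|$,*

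$$sum\text{ of CSOGD-I}\ \ge 1-\frac{\eta_n}{T_n}\Big(\sum_{t=1}^T\ell_t(\mathbf{w})+\|\mathbf{w}\|\sqrt{S_p+S_n}\Big),$$

$$sum\text{ of CSOGD-II}\ \ge 1-\frac{\eta_n}{T_n}\Big(\sum_{t=1}^T\ell_t(\mathbf{w})+\|\mathbf{w}\|\sqrt{\rho^2S_p+S_n}\Big).$$

**Proof.** By definition, $sum=1-\frac{\eta_pM_p}{T_p}-\frac{\eta_nM_n}{T_n}=1-\frac{\eta_n}{T_n}(\rho M_p+M_n)$. Apply (3). □

**Theorem 2.** *Let $\rho=\frac{c_p}{c_n}$. For any $\mathbf{w}\in\mathbb{R}^n$ and any learning rate with $\lambda\sqrt{Q}\ge\|\mathbf{w}\|$,*

$$cost\text{ of CSOGD-I}\ \le c_n\Big(\sum_{t=1}^T\ell_t(\mathbf{w})+\|\mathbf{w}\|\sqrt{S_p+S_n}\Big),$$

$$cost\text{ of CSOGD-II}\ \le c_n\Big(\sum_{t=1}^T\ell_t(\mathbf{w})+\|\mathbf{w}\|\sqrt{\rho^2S_p+S_n}\Big).$$

**Proof.** By definition, $cost=c_n(\rho M_p+M_n)$. Apply (3). □

The statements in [11] can also be read as asking a single run to satisfy the bounds for every $\mathbf{w}$. Lemma 1 gives this too, with a learning rate that depends only on $\rho$.

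**Corollary 1.** *Let $\lambda\ge\max(1,\rho)$ for CSOGD-I, or $\lambda\ge\max(1,1/\rho)$ for CSOGD-II. Then (3), and hence the bounds of Theorems 1 and 2, hold for all $\mathbf{w}\in\mathbb{R}^n$ simultaneously.*

**Proof.** If $\|\mathbf{w}\|\le\lambda\sqrt{Q}$, use Lemma 1. Otherwise,

$$\|\mathbf{w}\|\sqrt{Q}\ge\lambda Q\ge\rho S_p+S_n\ge\rho M_p+M_n.\qquad\square$$

**Remark.** The regret bound [11, Lemma 1] is (3) with $\sum_t\ell_t(\mathbf{w}_t)$ on the left. It is false under our weaker hypothesis. For example, take $\rho=1$, the examples $(1,+1),(1,-1)$ in $\mathbb{R}$, and $\mathbf{w}=0$. The learner's loss is $2+\lambda$, while the right side is $2$. Avoiding that bound is therefore what allows the wider range of learning rates.

In the equality case $\|\mathbf{w}\|=\lambda\sqrt{Q}>0$, our three steps recover the regret bound as well. Redefine $U$ as the total margin $\sum_{t\in\mathcal{S}}\mathbf{w}_t\cdot\mathbf{z}_t$, in the spirit of [3]. Then (4) holds, and so does (5), because now $\|\mathbf{w}\|^2/\lambda=B$. The first inequality of (5) forces $B+U\ge B/2>0$, so again $\mathbf{w}\cdot\mathbf{v}\le B+U$. The left side of (6) becomes $\sum_{t\in\mathcal{S}}\rho_t=\sum_t\ell_t(\mathbf{w}_t)+U$, and $U$ cancels as before.

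## 5 Necessity of a Learning Rate Condition

It remains to ask whether the theorems hold for all $\lambda$ and all $\mathbf{w}$. They do not. For $\rho=1$ the two algorithms coincide, and the range $\lambda\ge1$ in Corollary 1 is exact.

**Proposition 1.** *Let $\eta_p=\eta_n=c_p=c_n=\frac12$. For every $0<\lambda<1$, there are a dimension $n$, a sequence of examples with $T_p=T_n$, and a vector $\mathbf{w}$ for which (3) fails with $\rho=1$. The sum and cost bounds then fail as well.*

**Proof.** Choose $s\in(\frac12,1)$ with $2s\lambda<1$. In a plane, take unit vectors $\mathbf{z}_1=\mathbf{z}_2$ and $\mathbf{z}_3$ with $\mathbf{z}_1\cdot\mathbf{z}_3=s$. Their sum $\mathbf{p}_0=\mathbf{z}_1+\mathbf{z}_2+\mathbf{z}_3$ satisfies $\|\mathbf{p}_0\|^2=5+4s\le9$.

For a large odd $N$, let $\mathbf{p}_j$ be $\mathbf{p}_0$ rotated through the angle $j\pi/N$. Then $\mathbf{p}_N=-\mathbf{p}_0$, and consecutive points are at a common distance $\delta\le3\pi/N$. Take orthonormal vectors $\mathbf{e}_1,\ldots,\mathbf{e}_N$ orthogonal to the plane, and define the unit vectors

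$$\mathbf{z}_{3+j}=\mathbf{p}_j-\mathbf{p}_{j-1}+\sqrt{1-\delta^2}\,\mathbf{e}_j,\qquad j=1,\ldots,N.$$

Let $T=N+3$. Let the labels alternate, starting with $y_1\ne\mathrm{sign}(0)$, and put $\mathbf{x}_t=y_t\mathbf{z}_t$. Since $T$ is even, $T_p=T_n$.

The first three values of $\mathbf{w}_t\cdot\mathbf{z}_t$ are $0$, $\lambda$ and $2s\lambda$, all below $1$. By induction, the value in round $3+j$ is

$$\lambda\,\mathbf{p}_{j-1}\cdot(\mathbf{p}_j-\mathbf{p}_{j-1})=-\lambda\delta^2/2<0.$$

Thus every round is an update, so $Q=T$, and there are exactly $T-2$ mistakes.

The sum of all the $\mathbf{z}_t$ is $\mathbf{v}=-\mathbf{p}_0+\sqrt{1-\delta^2}\sum_j\mathbf{e}_j$. It satisfies

$$\|\mathbf{v}\|^2=T+2+4s-N\delta^2,\qquad \mathbf{v}\cdot\mathbf{z}_t\le1+3\delta\quad\text{for all }t.$$

For $\mathbf{w}=\mathbf{v}/(1+3\delta)$ we therefore have $\ell_t(\mathbf{w})=1-\mathbf{w}\cdot\mathbf{z}_t$ in every round. As $N\to\infty$, the right side of (3) equals

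$$T-\|\mathbf{w}\|\big(\|\mathbf{v}\|-\sqrt{T}\big)=T-\|\mathbf{w}\|\,\frac{\|\mathbf{v}\|^2-T}{\|\mathbf{v}\|+\sqrt{T}}=T-(1+2s)+o(1).$$

Since $s>\frac12$, this is less than $T-2$ for large $N$. □

## 6 Conclusion

The cost-sensitive bounds of Wang, Zhao and Hoi follow from the Perceptron argument, because the updates on correctly classified examples cancel. The proof needs no regret bound and keeps the original constants. It also yields a fixed learning rate that is valid for all comparators. We have shown that the range of such rates is exact for $\rho=1$, and have not determined the exact range for other values of $\rho$.
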